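# In-Context Learning Without Weight Sharing: Risk Bounds and the Rank of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many more pretraining tasks a multilayer perceptron (MLP) needs than a transformer for in-context classification, when the MLP may be wired in any way. We study tasks that share an unknown $m\times n$ matrix, with $N$ labeled examples per prompt. As the number $T$ of tasks grows, a transformer has Kullback–Leibler excess risk $(1+o(1))\,mn/(2T)$. For ReLU MLPs, the optimal replacement for the constant $mn$ is exactly the tensor rank of multiplying an $m\times n$ matrix by an $n\times N$ matrix. One MLP attains this constant. No fixed architecture, of any depth, width or sparsity pattern, improves on it for Bayesian training, in an oracle inequality, or, under a differentiability condition, for empirical risk minimization. In particular, when $m=n=N$, MLPs match the transformer up to a factor $n^{o(1)}$ if and only if the matrix multiplication exponent equals two. We also prove a non-asymptotic oracle inequality in which sparse MLPs compete with all softmax transformers of a given size. Its overhead is subpolynomial in the embedding dimension $D$ when the context length is below $\sqrt D$.

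## 1. Introduction

A pretrained transformer can solve a new classification problem from a few labeled examples placed in its prompt (Brown et al., 2020). How much of this in-context learning (ICL) is owed to the architecture is unsettled. MLPs also learn in context on synthetic problems (Tong and Pehlevan, 2024), but in experiments they fail to profit from long prompts (Abedsoltan et al., 2024).

Liu et al. (2025) put the comparison in statistical terms. They treat ICL as the estimation of conditional class probabilities from $T$ pretraining tasks, with the context length $N$ fixed. Over a Hölder class, they obtain the same power of $T$ for transformers and for sparse ReLU MLPs, and read this as evidence that the transformer is not essential. Two issues remain.

First, a power of $T$ does not register what sets the transformer apart. A transformer applies the same weights to every token. Copying these weights once per token gives an unshared network with about $N$ times as many parameters. This factor leaves the exponent unchanged, yet it multiplies the number of tasks required.

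Second, known lower bounds for unshared networks prescribe the wiring or a symmetry of the training algorithm. A sparse MLP may be wired in any way, and the best wiring need not resemble a transformer.

We optimize over all wirings, and find that the cost of giving up weight sharing is an invariant from algebraic complexity theory. Our contributions are as follows.

1. We prove an oracle inequality for sparse MLPs whose benchmark is the best transformer (Theorem 4). It holds for every distribution of prompts. The overhead is governed by the exponent of rectangular matrix multiplication rather than by $N$.

2. We construct task distributions whose Bayes predictor is exactly a small transformer. Its risk constant is $mn$, while a suitable MLP has constant $\operatorname{rk}(m,n,N)$, the rank of matrix multiplication (Theorem 7).

3. Our main result is the matching lower bound over all ReLU architectures (Theorem 10). The relative efficiency of the two model classes is therefore $\operatorname{rk}(m,n,N)/(mn)$. For $m=n=N=2$ it is $7/4$, and an optimal MLP is wired according to Strassen's algorithm.

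## 2. Related Work

### 2.1 Comparisons Between Architectures

Kratsios and Furuya (2025) show that MLPs are universal in context, so approximation alone does not single out transformers. Mousavi-Hosseini et al. (2025) give a retrieval problem on which networks with a fully connected first layer, trained by a class of regularized algorithms, need a sample size at least linear in the sequence length. Li et al. (2021), Wang and Wu (2023) and Lahoti et al. (2024) separate convolutional networks from fully or locally connected ones by using equivariance of the training algorithm. To our knowledge, no earlier result identifies the optimum over all unshared architectures.

### 2.2 Matrix Multiplication and Networks

It is folklore that fast matrix multiplication (Strassen, 1969) applies one matrix to many vectors more cheaply than separate copies do. Lin et al. (2017) and Tschannen et al. (2018) view such algorithms as neural networks, and Kratsios et al. (2026) study the emulation of circuits by networks. Our upper bounds combine these ideas with standard likelihood theory.

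The lower bound borrows two classical devices. One is the description of tensor rank through spaces spanned by rank-one matrices. The other is the extraction of a bilinear algorithm from a circuit by Taylor expansion (Strassen, 1973). See Bürgisser et al. (1997) for both. The new difficulty is that a ReLU classifier never outputs the matrix product, and may use a different linear circuit in each activation region.

### 2.3 Singular Statistical Models

The link between prior mass and cumulative Bayes risk is classical (Haussler and Opper, 1997; Watanabe, 2009). For analytic models, Watanabe (2009) also relates the training and test errors of maximum likelihood. ReLU networks are not analytic, so we prove the versions that we need.

## 3. Preliminaries

**Notation.** We write $\sigma$ for the ReLU, $\boldsymbol\Phi$ for the softmax (columnwise on matrices), and $\mathbf e_k$ for standard basis vectors. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ are entrywise, and $|\cdot|$ is the Euclidean norm. Constants $C$ may change from line to line. In statements with $T\to\infty$, they may depend on everything except $T$.

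### 3.1 In-Context Classification and Its Risk

We use the framework of Liu et al. (2025). A task is a random distribution of $(\mathbf x,\mathbf y)\in[0,1]^p\times\{\mathbf e_1,\dots,\mathbf e_K\}$, with $K\ge2$, from which $N+1$ examples are drawn independently. The prompt $\mathbf Z$ has columns $(\mathbf x_i,\mathbf y_i)$ for $i\le N$ and $(\mathbf x_{N+1},\mathbf 0)$. It has $d=(p+K)(N+1)$ entries. The target is $\mathbf p_0(\mathbf Z)=\mathbb E[\mathbf y_{N+1}\mid\mathbf Z]$.

The data are $T$ independent prompts $\mathbf Z^{(t)}$ with their query labels $\mathbf y^{(t)}$. The risk, which we do not truncate, and the log-likelihood ratio are
$$
R(\mathbf p_0,\hat{\mathbf p})=\mathbb E\,\mathrm{KL}\big(\mathbf p_0(\mathbf Z)\,\|\,\hat{\mathbf p}(\mathbf Z)\big),\qquad
\ell_T(\mathbf p)=\sum_{t=1}^T\mathbf y^{(t)\top}\log\frac{\mathbf p(\mathbf Z^{(t)})}{\mathbf p_0(\mathbf Z^{(t)})}.
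$$
An empirical risk minimizer (ERM) over a class $\mathcal F$ is a measurable maximizer of $\ell_T$. Any estimator $\hat{\mathbf p}\in\mathcal F$ has optimization gap $\Delta_T=T^{-1}\mathbb E[\sup_{\mathcal F}\ell_T-\ell_T(\hat{\mathbf p})]$.

A *Lipschitz family* is a class $\mathbf p_\theta=\boldsymbol\Phi\circ\mathbf f_\theta$, where $\theta$ ranges over a compact box $\Theta\subset\mathbb R^q$ with nonempty interior and $\mathbf f_\theta(\mathbf Z)$ is Lipschitz in $(\theta,\mathbf Z)$. Let $\hat{\mathbf p}_T$ be an ERM. Let $\bar{\mathbf p}_t$ be the posterior mean of $\mathbf p_\theta$ after $t$ tasks, the posterior being proportional to $e^{\ell_t(\mathbf p_\theta)}\pi(d\theta)$. Unless stated otherwise, the prior $\pi$ has a density bounded above and away from zero on $\Theta$. Define
$$
\kappa_{\rm erm}=\limsup_{T\to\infty}2T\,R(\mathbf p_0,\hat{\mathbf p}_T),\qquad
\kappa_{\rm Bayes}=\liminf_{T\to\infty}\frac2{\log T}\sum_{t=0}^{T-1}R(\mathbf p_0,\bar{\mathbf p}_t).
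$$
A learning curve asymptotic to $\kappa/(2T)$ has constant $\kappa$ in either sense. Ratios of these constants are thus ratios of required numbers of tasks.

### 3.2 Model Classes

**Transformers.** The columns of $\mathbf Z$ are padded with zeros to dimension $D\ge p+K$. Each of $M$ blocks applies in turn
$$
\mathbf Z\mapsto\mathbf Z+\sum_{h=1}^H\mathbf W_{O,h}\mathbf W_{V,h}\mathbf Z\,\boldsymbol\Phi\big((\mathbf W_{K,h}\mathbf Z)^\top\mathbf W_{Q,h}\mathbf Z\big),
$$
$$
\mathbf Z\mapsto\mathbf Z+\mathbf W_2\,\sigma(\mathbf W_1\mathbf Z+\mathbf b_1\mathbf 1^\top)+\mathbf b_2\mathbf 1^\top.
$$
The attention matrices are $D\times D$, and the hidden width is $D'\ge D$. We use softmax attention where Liu et al. use a hardmax variant. An affine map of the last column gives the logits, which are clipped to $[-B,B]$ and passed to $\boldsymbol\Phi$. Let $\mathcal F_{\rm tf}$ be the class with all weights in $[-B_0,B_0]$, where $B,B_0\ge1$. Up to a constant factor, it has $P=MD(HD+D')$ parameters.

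**MLPs.** An *MLP architecture* is a finite directed acyclic graph whose sources are the entries of $\mathbf Z$ and the constant $1$. Every other node, called a unit, forms a weighted sum of its inputs. It outputs either this pre-activation or its ReLU. The outputs of $K$ designated units are the logits $\mathbf f_\theta$. Each edge is either frozen at a real value or carries its own trainable weight. The trainable weights $\theta$ range over a compact box with nonempty interior, so an architecture is a Lipschitz family. The essential restriction is that no trainable weight appears on two edges.

The sparse class $\mathcal F_{\rm mlp}(L,S,B)$ is the union of all architectures with depth at most $L$ and at most $S$ edges, all trainable in $[-1,1]$, followed by clipping of the logits to $[-B,B]$. Passing to a strictly layered ReLU form multiplies $S$ by $O(L)$.

### 3.3 The Rank of Matrix Multiplication

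The rank $\operatorname{rk}(m,n,N)$ is the least $r$ for which there are real linear forms $\alpha_i,\beta_i$ and matrices $\mathbf C_i$ with
$$
\mathbf A\mathbf V=\sum_{i=1}^r\alpha_i(\mathbf A)\,\beta_i(\mathbf V)\,\mathbf C_i\qquad\text{for all }\mathbf A\in\mathbb R^{m\times n},\ \mathbf V\in\mathbb R^{n\times N}.\tag{1}
$$
The exponent $\omega(\nu)$ is defined by $\operatorname{rk}(n,n,\lceil n^\nu\rceil)=n^{\omega(\nu)+o(1)}$, and $\omega=\omega(1)$. It is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, and $\omega(\nu)\ge\max\{2,1+\nu\}$. Recursion on a fixed rational scheme gives the following standard fact (Bürgisser et al., 1997, Chapter 15).

**(F)** For all $\nu,\eta>0$ there are schemes (1) for the shapes $(n,n,\lceil n^\nu\rceil)$ whose three linear maps have circuits with $O(n^{\omega(\nu)+\eta})$ edges, depth $O(\log n)$, bounded fan-in, and coefficients in a fixed finite subset of $\mathbb Q$.

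Recent preprints prove $\omega\le9/4$ (OpenAI, 2026) and, more generally (Uznański, 2026; Amanov et al., 2026),
$$
\omega(\nu)=2\quad(\nu\le\tfrac12),\qquad\omega(\nu)\le1+\nu+\frac1{4\nu}\quad(\nu\ge\tfrac12).\tag{2}
$$
We use (2) only to evaluate our bounds.

### 3.4 Tasks with a Shared Representation

Let $p=m+n$ and write $\mathbf x=(\mathbf u,\mathbf v)\in[0,1]^m\times[0,1]^n$. All tasks share the representation $\boldsymbol\phi(\mathbf x)=\mathbf u+\mathbf A\mathbf v$, where $\mathbf A\in(-1,1)^{m\times n}$ is unknown. Fix $\gamma\in(0,1]$ and put $c=n+1$. With independent two-sided Brownian motions $\mathsf B_{kj}$, define
$$
g_k(\mathbf x)=\sqrt\gamma\sum_{j=1}^m\big\{\mathsf B_{kj}(\phi_j(\mathbf x)+c)-\mathsf B_{kj}(\phi_j(\mathbf x))\big\},\qquad
\zeta(g)=\sum_{k=1}^K\int e^{g_k(\mathbf x)}\,d\mathbf x.
$$
The task indexed by $g$ has density $e^{g_k(\mathbf x)}/\zeta(g)$ at $(\mathbf x,\mathbf e_k)$. It is a nonparametric additive logistic model in the features $\boldsymbol\phi$. We draw $g$ from its Gaussian law reweighted by $\zeta(g)^{N+1}$, as in the Hubbard–Stratonovich representation of a Potts model.

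**Lemma 1.** *The joint density of the $N+1$ examples is bounded above and away from zero. The Bayes predictor is*
$$
\mathbf p_{\mathbf A}(\mathbf Z)=\boldsymbol\Phi\Big(\sum_{i=1}^N\mathsf k(\mathbf x_i,\mathbf x_{N+1})\,\mathbf y_i\Big),\qquad
\mathsf k(\mathbf x,\mathbf x')=\gamma\big\{mc-\|\boldsymbol\phi(\mathbf x)-\boldsymbol\phi(\mathbf x')\|_1\big\}.
$$

**Proof.** Since $|\phi_j(\mathbf x)-\phi_j(\mathbf x')|\le c$, each $g_k$ has covariance $\mathsf k$ under the Gaussian law. The reweighting cancels the normalizing constants. The joint density is therefore proportional to the Gaussian expectation
$$
\mathbb E\exp\Big(\sum_{i\le N+1}\mathbf y_i^\top g(\mathbf x_i)\Big)=\exp\Big(\frac12\sum_{i,j\le N+1}\mathbf y_i^\top\mathbf y_j\,\mathsf k(\mathbf x_i,\mathbf x_j)\Big).
$$
Both claims follow. ∎

The optimal rule thus compares the query with each example in a learned $\ell_1$ metric. We write $\mu_{\mathbf A}$ for the law of the prompt. Let $\mathbf U\in\mathbb R^{m\times N}$ and $\mathbf V\in\mathbb R^{n\times N}$ have columns $\mathbf u_i-\mathbf u_{N+1}$ and $\mathbf v_i-\mathbf v_{N+1}$. The distances used by $\mathbf p_{\mathbf A}$ are the column norms of $\mathbf U+\mathbf A\mathbf V$.

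## 4. Risk Bounds for Transformers and MLPs

We start with a general oracle inequality. Its proof, in Appendix A, is an exponential moment argument of the kind used by Zhang (2006).

**Lemma 2 (Oracle Inequality).** *Suppose that all members of $\mathcal F$ have entries at least $e^{-b}$, and that $\log\mathcal F$ contains a $1/T$-net of size $\mathcal N$ in the supremum norm. Put $\lambda=1/(2+b)$ and*
$$
Y_T=\sup_{\mathbf p\in\mathcal F}\big\{\ell_T(\mathbf p)+\tfrac T2R(\mathbf p_0,\mathbf p)\big\}.
$$
*Then $\mathbb Ee^{\lambda Y_T}\le3\mathcal N$, and every estimator $\hat{\mathbf p}\in\mathcal F$ satisfies*
$$
R(\mathbf p_0,\hat{\mathbf p})\le2\inf_{\mathbf p\in\mathcal F}R(\mathbf p_0,\mathbf p)+2\Delta_T+\frac{2(2+b)\log(3\mathcal N)}T.
$$

The next lemma controls the approximation error and the entropy. It is proved in Appendix B.

**Lemma 3.** *Fix $\nu\in(0,1]$ and $\eta>0$, and let $C=C(\nu,\eta)$ be sufficiently large. For $N+1\le D^\nu$ and $T\ge2$, put*
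$$
L=\big\lceil C\{M\log(PB_0T)\}^C\big\rceil,\qquad S=\big\lceil LPD^{\omega(\nu)-2+\eta}\big\rceil,\qquad b=2B+\log K.
$$
*For every law of $(\mathbf Z,\mathbf y)$ and every $\mathbf p\in\mathcal F_{\rm tf}$, some $\tilde{\mathbf p}\in\mathcal F_{\rm mlp}(L,S,B)$ satisfies $R(\mathbf p_0,\tilde{\mathbf p})\le R(\mathbf p_0,\mathbf p)+(2+b)/T$. Moreover, Lemma 2 applies to this class with $\log\mathcal N=O(SL\log(ST))$.*

**Theorem 4.** *In the setting of Lemma 3, every estimator $\hat{\mathbf p}\in\mathcal F_{\rm mlp}(L,S,B)$ satisfies*
$$
R(\mathbf p_0,\hat{\mathbf p})\le2\inf_{\mathbf p\in\mathcal F_{\rm tf}}R(\mathbf p_0,\mathbf p)+2\Delta_T+C(B+\log K)\,L^3\,\frac{P\,D^{\omega(\nu)-2+\eta}}T.
$$

By (2), when $N+1\le\sqrt D$ the last term is $PD^\eta/T$, up to the factor $B$, logarithms and a polynomial in the number of blocks. In this few-shot range an MLP therefore inherits the guarantees that parameter counting gives for transformers, without the factor $N$. The same holds in this range for heads of dimension $D/H$, because all attention products of a block then cost $O(N^2D)=O(D^2)$ operations.

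**Proof of Theorem 4.** Insert the two bounds of Lemma 3 into Lemma 2, and use $\log(ST)=O(L)$. ∎

To obtain exact constants we need two more lemmas, proved in Appendices C and D.

**Lemma 5.** *Consider a Lipschitz family with $q$ parameters.*

*(i) If it contains $\mathbf p_0$, then $\kappa_{\rm Bayes}\le q$.*

*(ii) Let $\pi$ be any prior with $\pi\{\theta:R(\mathbf p_0,\mathbf p_\theta)\le\varepsilon^2\}\le C_0\varepsilon^r$ for all $\varepsilon>0$. Then, for $T\ge2$,*
$$
\sum_{t<T}R(\mathbf p_0,\bar{\mathbf p}_t)\ge\frac r2\log\frac T{\log T}-C,
$$
*where $C$ depends only on the family, $r$ and $C_0$.*

**Lemma 6.** *Let $\theta\mapsto E_\theta$ be an injective linear map from $\mathbb R^q$ to the linear maps $\mathbb R^{n\times N}\to\mathbb R^{m\times N}$. Define*
$$
\mathbf f_\theta(\mathbf Z)=\gamma\sum_{i=1}^N\big\{mc-\|(\mathbf U+E_\theta(\mathbf V))\mathbf e_i\|_1\big\}\,\mathbf y_i.\tag{3}
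$$
*Suppose that $E_{\theta_0}(\mathbf V)=\mathbf A\mathbf V$ for all $\mathbf V$, with $\theta_0$ interior to $\Theta$. Under the model of Section 3.4, the Fisher information at $\theta_0$ is nonsingular, $2T\,R(\mathbf p_{\mathbf A},\hat{\mathbf p}_T)\to q$, and $\kappa_{\rm Bayes}=q$.*

**Theorem 7.** *In the model of Section 3.4, the following hold for every $\mathbf A$, with architectures that do not depend on $\mathbf A$.*

*(a) A transformer with five blocks, one head, $D,D'=O(m+n+K)$, and all but $mn$ weights frozen has $\kappa_{\rm erm}=\kappa_{\rm Bayes}=mn$.*

*(b) An MLP architecture has $\kappa_{\rm erm}=\kappa_{\rm Bayes}=\operatorname{rk}(m,n,N)$.*

*(c) Fix $K$ and $\nu,\eta>0$, and let $m=n$ and $N=\lceil n^\nu\rceil$. An MLP architecture with $O(n^{\omega(\nu)+\eta})$ edges, all trainable in $[-1,1]$, contains $\mathbf p_{\mathbf A}$ and has $\kappa_{\rm Bayes}=O(n^{\omega(\nu)+\eta})$.*

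**Proof of Theorem 7.** (a) New quantities are written into unused coordinates, and sublayers not mentioned have zero weights. Attention with zero scores averages over the columns, so after rescaling it computes sums.

1. The first block writes $\sigma(\mathbf x_i-\mathbf 1\mathbf 1^\top\mathbf y_i)$, where the label slot of the query is $\mathbf 0$. This equals $\mathbf x_{N+1}$ in the query column and zero elsewhere.
2. The second block subtracts the sum of these vectors from every $\mathbf x_i$, leaving $(\mathbf u_i',\mathbf v_i')=\mathbf x_i-\mathbf x_{N+1}$. It then writes $\mathbf r_i=\sigma(\mathbf u_i'+\mathbf A\mathbf v_i'+c\mathbf 1)-c\mathbf 1=\mathbf u_i'+\mathbf A\mathbf v_i'$.
3. The third block writes $s_i=\gamma(mc-\|\mathbf r_i\|_1)\in[0,\gamma mc]$, using $|z|=\sigma(z)+\sigma(-z)$.
4. The fourth block writes $y_{ik}s_i=\sigma(s_i-\gamma mc(1-y_{ik}))$.
5. The fifth block sums over the columns.

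Take $B,B_0$ large enough, and train only the entries of $\mathbf A$, in $[-1,1]$. This is family (3) with $q=mn$, so Lemma 6 applies.

(b) Take a shortest scheme (1) and put $E_\theta(\mathbf V)=\sum_i\theta_i\beta_i(\mathbf V)\mathbf C_i$. The maps $\beta_i(\cdot)\mathbf C_i$ are linearly independent, since otherwise one term of (1) could be absorbed into the others. Choose $\Theta$ to contain every vector $(\alpha_i(\mathbf A))_i$ in its interior.

Frozen edges compute $\mathbf U$ and the $\beta_i(\mathbf V)$, and one trainable edge multiplies $\beta_i(\mathbf V)$ by $\theta_i$. Frozen edges compute the rest of (3), because $ys=\sigma(s+C-2C(1-y))-Cy$ for $y\in\{0,1\}$ and $|s|\le C$. Lemma 6 applies.

(c) Repeat the construction of (b) with the scheme from (F), taken with $\eta/2$. All weights needed have magnitude $n^{O(1)}$. An edge of weight at most $2^j$ in magnitude can be replaced by one edge of weight at most one followed by $j$ doublings, each made of a constant number of unit-weight edges. Declare every edge trainable and apply Lemma 5(i). ∎

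## 5. Lower Bounds

Throughout this section the prompts have law $\mu_{\mathbf A}$, and $r_*=\operatorname{rk}(m,n,N)$. We call $\theta_0$ a *differentiability point* if $\theta\mapsto\mathbf f_\theta(\mathbf Z)$ is differentiable at $\theta_0$ for almost every $\mathbf Z$. This holds, for example, if the pre-activation of every ReLU unit is almost surely nonzero.

**Lemma 8 (Rank Lemma).** *Fix an MLP architecture with $q$ trainable weights. For Lebesgue-almost every $\mathbf A$, every $\theta_0$ with $\mathbf p_{\theta_0}=\mathbf p_{\mathbf A}$ has the following properties.*

*(i) $q\ge r_*$.*

*(ii) There are a ball $\mathcal U$ centered at $\theta_0$ and a constant $C$ such that, for all $\theta'\in\mathcal U$ and $\varepsilon>0$,*
$$
\operatorname{vol}\{\theta\in\mathcal U:R(\mathbf p_{\theta'},\mathbf p_\theta)\le\varepsilon^2\}\le C\varepsilon^{r_*}.
$$

*(iii) If $\theta_0$ is a differentiability point, the Fisher information at $\theta_0$ has rank at least $r_*$.*

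The proof is in Appendix E. The derivative of a network in one unshared weight is a forward signal times a backward signal. We examine it near the subspace $\mathbf U+\mathbf A\mathbf V=\mathbf 0$, where all $mN$ kinks of the Bayes predictor meet. There the forward signal depends only on the position along the subspace, and the backward signal only on the side from which it is approached. Each weight thus contributes a rank-one matrix. To follow a change in $\mathbf A$, the network must combine these matrices into a scheme (1).

For the ERM we also need the following lemma, proved in Appendix F. It requires no regularity at the parameters that the ERM actually selects.

**Lemma 9.** *Consider a Lipschitz family, and an affine map $\mathbf h\mapsto\theta(\mathbf h)$ from a neighborhood of $\mathbf 0$ into $\Theta$ with $\mathbf p_{\theta(\mathbf 0)}=\mathbf p_{\mathbf A}$. Suppose that $\mathbf h\mapsto\mathbf f_{\theta(\mathbf h)}(\mathbf Z)$ is differentiable at $\mathbf 0$ for almost every $\mathbf Z$, with Fisher information $\mathbf I$. Then the ERM over the whole family has $\kappa_{\rm erm}\ge\operatorname{rank}\mathbf I$.*

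**Theorem 10.** *Fix any MLP architecture. For Lebesgue-almost every $\mathbf A$,*
$$
\kappa_{\rm Bayes}\ge\operatorname{rk}(m,n,N).
$$
*Moreover, either $\inf_\theta R(\mathbf p_{\mathbf A},\mathbf p_\theta)>0$, or all of the following hold.*

*(a) The architecture has at least $\operatorname{rk}(m,n,N)$ trainable weights.*

*(b) If arbitrary estimators $\tilde{\mathbf p}_T$ have risk at most $\rho_T$ whenever $\mathbf Z\sim\mu_{\mathbf A}$ and $\mathbf p_0\in\{\mathbf p_\theta\}$, then $\limsup_T2T\rho_T\ge\operatorname{rk}(m,n,N)$.*

*(c) If some interior differentiability point represents $\mathbf p_{\mathbf A}$, then $\kappa_{\rm erm}\ge\operatorname{rk}(m,n,N)$.*

Part (b) bounds the remainder in every oracle inequality for the architecture. Part (a) applies to sparse classes, including those of Liu et al., since each is a finite union of architectures. For almost every $\mathbf A$, their approximation error stays bounded away from zero as long as $S<\operatorname{rk}(m,n,N)$, whatever the depth and width.

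**Proof of Theorem 10.** Let $\mathbf A$ be as in Lemma 8. The set $\{\theta\in\Theta:\mathbf p_\theta=\mathbf p_{\mathbf A}\}$ is compact, possibly empty. Cover it by the interiors of finitely many balls from Lemma 8(ii). Outside these, the continuous function $R(\mathbf p_{\mathbf A},\mathbf p_\theta)$ has a positive lower bound. Hence the hypothesis of Lemma 5(ii) holds with $r=r_*$, and $\kappa_{\rm Bayes}\ge r_*$.

If the infimum is zero, it is attained at some $\theta_0$, and (a) is Lemma 8(i). For (b), let $\pi$ be uniform on $\mathcal U\cap\Theta$. By Lemmas 8(ii) and 5(ii),
$$
\sum_{t<T}\int R(\mathbf p_{\theta'},\bar{\mathbf p}_t)\,\pi(d\theta')\ge\frac{r_*}2\log\frac T{\log T}-C.
$$
The posterior mean minimizes the $\pi$-averaged risk, so the $t$-th term is at most $\rho_t$. This proves (b). Part (c) follows from Lemmas 8(iii) and 9. ∎

## 6. The Price of In-Context Learning Beyond Transformers

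Define the price of giving up weight sharing as
$$
\varrho(m,n,N)=\frac1{mn}\ \inf_{\text{MLP architectures}}\ \operatorname*{ess\,sup}_{\mathbf A}\ \kappa_{\rm Bayes}.
$$

**Corollary 11.** *We have $\varrho(m,n,N)=\operatorname{rk}(m,n,N)/(mn)$. For $m=n$ and $N=\lceil n^\nu\rceil$, this is $n^{\omega(\nu)-2+o(1)}$. For fixed $K$, the exponent is unchanged if frozen edges are forbidden. In particular:*

1. *If $\nu\le1/2$, then $\varrho=n^{o(1)}$.*
2. *If $\nu=1$, then $3-o(1)\le\varrho\le n^{1/4+o(1)}$, and $\varrho=n^{o(1)}$ if and only if $\omega=2$.*
3. *If $\nu>1$, then $N/n\le\varrho\le(N/n)\,n^{1/(4\nu)+o(1)}$.*

**Proof.** Combine Theorems 7 and 10 with (2), the trivial bound $\operatorname{rk}(n,n,N)\ge nN$, and the bound $\operatorname{rk}(n,n,n)\ge(3-o(1))n^2$ of Landsberg (2014). ∎

The equivalence suggested by Liu et al. thus holds, up to a subpolynomial factor, for short prompts. It fails for long prompts, and at $N=n$ it is the conjecture $\omega=2$. The table compares the optimum with the usual baselines.

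| Architecture | Risk constant | $m=n=N=2$ |
|---|---|---|
| Transformer | $mn$ | $4$ |
| Optimal MLP | $\operatorname{rk}(m,n,N)$ | $7$ |
| One copy of $\mathbf A$ per example | $mnN$ | $8$ |
| Fully connected MLP (ERM) | $\ge mnN^2$ | $\ge16$ |

The value $7$ is due to Strassen (1969) and Winograd (1971). The third row is Lemma 6. For the last row, suppose that a layered, fully connected MLP represents $\mathbf p_{\mathbf A}$ at an interior parameter. Its first layer can absorb the substitution $\mathbf U\mapsto\mathbf U+E(\mathbf V)$ for every small linear map $E$. This submodel has $mnN^2$ parameters and almost everywhere the same scores as a family (3), so Lemmas 6 and 9 apply.

**Remark 12.** Appendices D and E use only the bilinearity of $(\mathbf A,\mathbf V)\mapsto\mathbf A\mathbf V$. Let $\mathsf b$ be any bilinear map. Consider log-odds $\|\mathbf U+\mathsf b(\mathbf A,\mathbf V)\|_1$, with $(\mathbf U,\mathbf V)$ uniform on a cube centered at the origin. The same proofs show that the optimal unshared constant is the tensor rank of $\mathsf b$. For the full convolution of a filter of length $k$ with a signal of length $n$, this is $n+k-1$, against $nk$ for a locally connected layer.

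## 7. Discussions

In the model studied here, the statistical value of weight sharing equals a computational quantity. Every improved bilinear algorithm for matrix multiplication gives an MLP that needs fewer tasks. Conversely, an MLP with a smaller constant for a positive-measure set of $\mathbf A$ gives an improved algorithm.

The results have three limits.

First, Theorem 10 fixes the architecture and lets $T\to\infty$. It does not exclude a smaller power of $D$ in Theorem 4, where the network grows with $\log T$. That theorem can use any shallow Boolean circuit for integer matrix multiplication, so a matching finite-sample lower bound would require a lower bound for such circuits.

Second, the pointwise bound for the ERM assumes one interior differentiability point. We do not claim it without this assumption. The other lower bounds do not need it.

Third, the results do not address training by gradient descent or with data augmentation, and the constants hidden in (F) may be very large.

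## Appendix A. Proof of Lemma 2

Let $\psi(x)=e^{-x}-1+x$. For $x\le0$, the power series gives $\psi(\lambda x)\le\lambda^2\psi(x)$. For $0\le x\le b$, we have $\psi(\lambda x)\le\lambda^2x^2/2$ and $\psi(x)\ge x^2/(2+x)$. Hence, for all $x\le b$,
$$
\psi(\lambda x)\le\lambda^2(1+b/2)\,\psi(x)=\lambda\psi(x)/2.
$$
Fix $\mathbf p\in\mathcal F$, and put $X=\mathbf y^\top\log(\mathbf p_0(\mathbf Z)/\mathbf p(\mathbf Z))\le b$ and $R=\mathbb EX$. Since $\mathbb Ee^{-X}\le1$, we have $\mathbb E\psi(X)\le R$. Therefore
$$
\mathbb Ee^{-\lambda X}=1-\lambda R+\mathbb E\psi(\lambda X)\le e^{-\lambda R/2}.
$$
By independence, $\mathbb E\exp[\lambda\{\ell_T(\mathbf p)+TR/2\}]\le1$. Restricting the supremum in $Y_T$ to the net changes it by at most $3/2$. So $\mathbb Ee^{\lambda Y_T}\le e^{3/4}\mathcal N\le3\mathcal N$.

Finally, $\frac T2R(\mathbf p_0,\hat{\mathbf p})\le\mathbb EY_T-\mathbb E\ell_T(\hat{\mathbf p})$. Jensen's inequality gives $\mathbb EY_T\le\lambda^{-1}\log(3\mathcal N)$. For every $\mathbf p\in\mathcal F$, we have $-\mathbb E\ell_T(\hat{\mathbf p})\le TR(\mathbf p_0,\mathbf p)+T\Delta_T$. ∎

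## Appendix B. Proof of Lemma 3

**Step 1. Precision.** The forward pass has $O(M)$ stages, each consisting of matrix products, sums, ReLUs or softmaxes. Attention weights are probability vectors, so each block multiplies $1+\|\mathbf Z\|_\infty$ by at most $(PB_0)^{O(1)}$. All intermediate values are thus at most $(PB_0)^{O(M)}$. Within distance one of the exact values, each stage is $(PB_0)^{O(M)}$-Lipschitz in its inputs and weights, in the maximum norm.

Hence there is $w=O(M^2\log(PB_0T))$ with the following property. If the prompt, the weights and the result of each stage are taken to accuracy $2^{-w}$, with $O(w)$ binary digits, then the logits change by at most $1/T$.

**Step 2. A Boolean circuit.** Since $N+1\le D$, padding and splitting into blocks reduce all matrix products, including those in attention, to $O(P/D^2)$ products of shape $(D,D,N+1)$. By (F), each takes $O(D^{\omega(\nu)+\eta})$ arithmetic operations in depth $O(\log D)$. After clearing denominators, these are exact operations on integers with $O(w)$ digits.

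There are $O(P)$ further scalar operations. For a softmax we subtract the column maximum, exponentiate, and divide by the sum, which is at least one. Each scalar operation has a Boolean circuit of size $w^{O(1)}$ at the required accuracy. The whole circuit has size $PD^{\omega(\nu)-2+\eta}w^{O(1)}$ and depth $w^{O(1)}$.

**Step 3. A ReLU network.** The gates AND and NOT are $\sigma(a+a'-1)$ and $1-a$. Multiplication by $2^j$ takes $O(j)$ unit-weight edges, so the output digits can be decoded into logits.

To digitize a prompt entry $z$, add a shift $s\in[0,2^{-w}]$ and extract digits by successive comparison and subtraction. Replace each comparison $1\{t\ge0\}$ by $\sigma(2^{w'}t+1)-\sigma(2^{w'}t)$, where $w'=w+\lceil\log_2(dT)\rceil$. All digits are correct unless $z+s$ lies less than $2^{-w'}$ below a multiple of $2^{-w}$. For uniform $s$, this has probability $2^{w-w'}$ for each entry. Hence some fixed $s$ works outside a set of prompts of probability at most $1/T$.

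Clipping is $1$-Lipschitz and $\log\boldsymbol\Phi$ is $2$-Lipschitz in the maximum norm. So $\log(\mathbf p/\tilde{\mathbf p})\le2/T$ outside the exceptional set, and $\log(\mathbf p/\tilde{\mathbf p})\le b$ on it. This proves the approximation bound.

**Step 4. Entropy.** Since $d\le S$, there are $S^{O(S)}$ graphs after isolated units are removed. By induction on the depth, outputs at depth $l$ are at most $S^l$ in magnitude, and they change by at most $lS^l\varepsilon$ when all weights change by at most $\varepsilon$. A grid of mesh $1/(2TLS^L)$ gives $\log\mathcal N=O(SL\log(ST))$. ∎

## Appendix C. Proof of Lemma 5

Write $R(\theta)=R(\mathbf p_0,\mathbf p_\theta)$, $\ell_T(\theta)=\ell_T(\mathbf p_\theta)$ and $\mathcal I_T=\int e^{\ell_T}d\pi$. The chain rule gives
$$
\sum_{t<T}R(\mathbf p_0,\bar{\mathbf p}_t)=-\mathbb E\log\mathcal I_T.
$$

(i) Let $\mathcal B$ be the set of $\theta\in\Theta$ within $T^{-1/2}$ of a true parameter. Then $\pi(\mathcal B)\ge T^{-q/2}/C$, and $R(\theta)\le C/T$ on $\mathcal B$. Restricting the integral to $\mathcal B$ and applying Jensen's inequality gives $-\mathbb E\log\mathcal I_T\le\frac q2\log T+C$.

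(ii) Lemma 2 applies to a Lipschitz family with $\mathcal N\le CT^q$. Let
$$
\Theta_T=\{\theta\in\Theta:R(\theta)\le C_1\log T/T\}.\tag{4}
$$
Outside $\Theta_T$ we have $\ell_T\le Y_T-\frac{C_1}2\log T$. Also $\mathbb Ee^{\ell_T(\theta)}\le1$ for each $\theta$. The function $x^\lambda$ is concave and subadditive, so for large $C_1$,
$$
\mathbb E\,\mathcal I_T^\lambda\le\pi(\Theta_T)^\lambda+CT^{q-\lambda C_1/2}\le C(\log T/T)^{\lambda r/2}.
$$
The claim follows from $\mathbb E\log\mathcal I_T\le\lambda^{-1}\log\mathbb E\,\mathcal I_T^\lambda$. ∎

## Appendix D. Proof of Lemma 6

Consider prompts whose labels all equal $\mathbf e_1$. The log-odds of class 1 against class 2 is then $\gamma Nmc-\gamma\|\mathbf U+E_\theta(\mathbf V)\|_1$, and $(\mathbf U,\mathbf V)$ ranges over a neighborhood of the origin. If $\mathbf p_\theta=\mathbf p_{\mathbf A}$, taking $\mathbf U=-\mathbf A\mathbf V$ shows that $E_\theta=E_{\theta_0}$, so $\theta=\theta_0$.

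The logits are differentiable at $\theta_0$ when $\mathbf U+\mathbf A\mathbf V$ has no zero entry, which holds almost surely. If $\mathbf h$ lies in the kernel of the Fisher information $\mathbf I$, then $\langle\operatorname{sign}(\mathbf U+\mathbf A\mathbf V),E_{\mathbf h}(\mathbf V)\rangle=0$ almost everywhere. Every sign matrix occurs on an open set, so $E_{\mathbf h}=0$ and $\mathbf h=\mathbf 0$.

By dominated convergence, $R(\theta_0+\mathbf h)=\frac12\mathbf h^\top\mathbf I\mathbf h+o(|\mathbf h|^2)$. Compactness then gives $R(\theta)\ge|\theta-\theta_0|^2/C$ on $\Theta$. Lemma 5 yields $\kappa_{\rm Bayes}=q$.

The log-likelihood of one observation is uniformly Lipschitz in $\theta$. The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) therefore gives
$$
\Big\|\sup_{|\theta-\theta_0|\le\delta}|\ell_T(\theta)+TR(\theta)|\Big\|_{L^4}\le C\sqrt T\,\delta.
$$
If $2^j\le\sqrt T|\hat\theta-\theta_0|<2^{j+1}$, then $\ell_T(\hat\theta)\ge0$ forces this supremum, at $\delta=2^{j+1}/\sqrt T$, to be at least $4^j/C$. This has probability at most $C16^{-j}$. Thus $\hat\theta$ is consistent and $T|\hat\theta-\theta_0|^2$ is uniformly integrable.

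A consistent M-estimator is asymptotically normal if its criterion is Lipschitz, is almost surely differentiable at $\theta_0$, and has an expectation with a nonsingular quadratic expansion (van der Vaart, 1998, Theorem 5.23). Hence $\sqrt T(\hat\theta-\theta_0)\Rightarrow N(\mathbf 0,\mathbf I^{-1})$ and $2TR(\hat\theta)\Rightarrow\chi^2_q$. By uniform integrability, the expectations converge to $q$. ∎

## Appendix E. Proof of Lemma 8

Fix all context labels at $\mathbf e_1$. Regard the network as a function of $\mathbf X=(\mathbf x_1,\dots,\mathbf x_{N+1})\in\mathbb R^{p(N+1)}$, and let $\mathcal X$ be the unit cube. The matrices $\mathbf U,\mathbf V$ are linear in $\mathbf X$, and $\mathbf X\mapsto(\mathbf U,\mathbf V)$ is onto. Put $F_\theta=f_{\theta,1}-f_{\theta,2}$. If $\mathbf p_{\theta_0}=\mathbf p_{\mathbf A}$ almost surely, Lemma 1 and continuity give
$$
F_{\theta_0}=\gamma Nmc-\gamma\|\mathbf U+\mathbf A\mathbf V\|_1\quad\text{on }\mathcal X.\tag{5}
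$$

A *pattern* $s$ assigns $s_h\in\{0,1\}$ to each ReLU unit $h$. Replacing each ReLU by multiplication by $s_h$ gives a linearized network, whose output $F^s_\theta(\mathbf X)$ is affine in $\mathbf X$ and polynomial in $\theta$. Fix matrices $\boldsymbol\tau_1,\dots,\boldsymbol\tau_J\in\{\pm1\}^{m\times N}$, with $J=mN$, that form a basis of $\mathbb R^{m\times N}$. For a tuple of patterns $\mathbf s=(s^1,\dots,s^J)$, define
$$
G_{\mathbf s}(\theta)=\big(\nabla_{\mathbf X}F^{s^j}_\theta\big)_{j\le J},\qquad
G_*(\mathbf A)=\big(-\gamma\nabla_{\mathbf X}\langle\boldsymbol\tau_j,\mathbf U+\mathbf A\mathbf V\rangle\big)_{j\le J}.
$$
The map $G_{\mathbf s}$ is polynomial and $G_*$ is affine. Primes on these maps denote Jacobians.

**Step 1. The exceptional set.** The real algebraic set $\{(\theta,\mathbf A):G_{\mathbf s}(\theta)=G_*(\mathbf A)\}$ is a finite union of smooth manifolds (Bochnak et al., 1998, Chapter 9). By Sard's theorem, the critical values of the projection $(\theta,\mathbf A)\mapsto\mathbf A$ on each manifold form a null set. Discard these sets for all of the finitely many tuples $\mathbf s$.

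At any point above a remaining $\mathbf A$, every direction $\dot{\mathbf A}$ lifts to a tangent vector $(\dot\theta,\dot{\mathbf A})$. Differentiating the defining equation along it shows that
$$
G_{\mathbf s}(\theta_0)=G_*(\mathbf A)\quad\Longrightarrow\quad\operatorname{Im}G_*'\subseteq\operatorname{Im}G_{\mathbf s}'(\theta_0).\tag{6}
$$
Now fix such an $\mathbf A$, and any $\theta_0$ that satisfies (5).

**Step 2. Activation regions with a common face.** The subspace $\mathcal K=\{\mathbf X:\mathbf U+\mathbf A\mathbf V=\mathbf 0\}$ contains the center of $\mathcal X$. Let $\mathcal H$ be the finite set of nonconstant affine functions that occur as pre-activations in linearized networks at $\theta_0$. Their zero sets cut the space into open cells. By induction along the graph, on each cell every pre-activation of the actual network is affine and has a constant sign in $\{-,0,+\}$.

Choose $\mathbf X_0\in\mathcal K$, interior to $\mathcal X$, such that every member of $\mathcal H$ that vanishes at $\mathbf X_0$ vanishes on all of $\mathcal K$. This excludes only finitely many proper affine subspaces of $\mathcal K$.

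For each $j$, choose a vector $\mathbf X_j$ at which $\operatorname{sign}(\mathbf U+\mathbf A\mathbf V)=\boldsymbol\tau_j$ and at which no linear part of a member of $\mathcal H$ vanishes. For all small $\boldsymbol\xi\in\mathcal K$ and small $t>0$, the points $\mathbf X_0+\boldsymbol\xi+t\mathbf X_j$ lie in one cell $\mathcal C_j$. Fix a closed ball $O_j\subset\mathcal C_j\cap\mathcal X$, of positive radius, on which $\operatorname{sign}(\mathbf U+\mathbf A\mathbf V)=\boldsymbol\tau_j$.

The output of each node $h$ is continuous, and agrees on the closure of $\mathcal C_j$ with an affine function $o_{hj}$. All these closures contain a neighborhood of $\mathbf X_0$ in $\mathcal K$. Therefore *the restriction of $o_{hj}$ to $\mathcal K$ does not depend on $j$*. Denote its linear part by $b_h\in\mathcal K^*$.

Call a pattern $s$ *$j$-admissible* if $s_h=1$ whenever the pre-activation of $h$ is positive on $\mathcal C_j$, and $s_h=0$ whenever it is negative. If it is identically zero on $\mathcal C_j$, either value is allowed. By induction, node $h$ of the corresponding linearized network at $\theta_0$ outputs $o_{hj}$. Call $\mathbf s$ admissible if each $s^j$ is $j$-admissible. By (5) on the balls $O_j$, every admissible $\mathbf s$ satisfies $G_{\mathbf s}(\theta_0)=G_*(\mathbf A)$.

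**Step 3. Extracting a bilinear scheme.** Let $\mathbf s$ be admissible. A trainable weight $\theta_e$ lies on a single edge $h\to h'$. The chain rule gives
$$
\frac{\partial F^{s^j}_\theta(\mathbf X)}{\partial\theta_e}\Big|_{\theta_0}=\delta_{h'j}\,o_{hj}(\mathbf X).
$$
Here $\delta_{h'j}$ is the derivative of the linearized output in the pre-activation of $h'$, and does not depend on $\mathbf X$. This is the only place where the absence of weight sharing is used.

Let $\Psi$ restrict a $J$-tuple of linear forms to $\mathcal K$, giving an element of $\mathbb R^J\otimes\mathcal K^*$. By Step 2,
$$
\Psi\big(\partial_eG_{\mathbf s}(\theta_0)\big)=(\delta_{h'j})_{j\le J}\otimes b_h.
$$
So $\Psi(\operatorname{Im}G_{\mathbf s}'(\theta_0))$ is spanned by rank-one tensors. Select from them a basis $\mathbf a_i\otimes\tilde b_i$, $i\le r$. Then $r\le\operatorname{rank}G_{\mathbf s}'(\theta_0)$.

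By (6), this space contains $\Psi(G_*'\dot{\mathbf A})$ for every $\dot{\mathbf A}$. Its coordinates in the basis are linear in $\dot{\mathbf A}$. Thus there are linear forms $\alpha_i$ with
$$
\langle\boldsymbol\tau_j,\dot{\mathbf A}\,\mathbf V(\boldsymbol\xi)\rangle=\sum_{i=1}^r\alpha_i(\dot{\mathbf A})\,\tilde b_i(\boldsymbol\xi)\,a_{ij}\qquad\text{for all }\dot{\mathbf A},\ \boldsymbol\xi\in\mathcal K,\ j\le J.
$$
The map $\mathbf V:\mathcal K\to\mathbb R^{n\times N}$ is onto. Let $\beta_i$ be $\tilde b_i$ composed with a linear right inverse of it. Define $\mathbf C_i$ by $\langle\boldsymbol\tau_j,\mathbf C_i\rangle=a_{ij}$ for all $j$. The display then becomes a scheme (1) of length $r$. We conclude that
$$
\operatorname{rank}G_{\mathbf s}'(\theta_0)\ge r_*\quad\text{for every admissible }\mathbf s.\tag{7}
$$
This proves (i).

**Step 4. The volume bound.** Choose $\mathcal U$ so small that, for $\theta\in\mathcal U$ and $\mathbf X\in O_j$, the activation pattern at $(\theta,\mathbf X)$ is $j$-admissible. This is possible by continuity and compactness.

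By (7), for each admissible $\mathbf s$, some $r_*$ components of $G_{\mathbf s}$ and $q-r_*$ components of $\theta$ form a smooth chart at $\theta_0$. After shrinking $\mathcal U$, a change of variables gives, uniformly in $\mathbf g$ and $\varepsilon$,
$$
\operatorname{vol}\{\theta\in\mathcal U:|G_{\mathbf s}(\theta)-\mathbf g|\le\varepsilon\}\le C\varepsilon^{r_*}.\tag{8}
$$

Let $\theta,\theta'\in\mathcal U$ satisfy $R(\mathbf p_{\theta'},\mathbf p_\theta)\le\varepsilon^2$. The logits are bounded and the prompt density is bounded below. Pinsker's inequality therefore gives $\|F_\theta-F_{\theta'}\|_{L^2(\mathcal X)}\le C\varepsilon$.

There are finitely many patterns. So for each $j$, the two networks have fixed $j$-admissible patterns $s^j$ and $\tilde s^j$ on a subset of $O_j$ of volume at least $1/C$. On this subset, $F_\theta-F_{\theta'}$ agrees with the affine function $F^{s^j}_\theta-F^{\tilde s^j}_{\theta'}$.

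An affine function with gradient $\mathbf a\ne\mathbf 0$ has absolute value below $\delta|\mathbf a|$ only on a slab, which meets $\mathcal X$ in volume at most $C\delta$. Its $L^2$ norm on the subset is therefore at least $|\mathbf a|/C$. Hence $|G_{\mathbf s}(\theta)-G_{\tilde{\mathbf s}}(\theta')|\le C\varepsilon$. Summing (8) over the admissible pairs $(\mathbf s,\tilde{\mathbf s})$ proves (ii).

**Step 5. The Fisher information.** Let $\mathbf X\in O_j$ be a point where $\theta\mapsto F_\theta(\mathbf X)$ is differentiable at $\theta_0$. For $\theta\in\mathcal U$, the value $F_\theta(\mathbf X)$ equals $F^s_\theta(\mathbf X)$ for some $j$-admissible $s$, and all these polynomials agree at $\theta_0$. The gradient of $F_\theta(\mathbf X)$ at $\theta_0$ must equal one of their gradients. Otherwise, choose a direction in which its derivative differs from all of theirs. Along a sequence approaching $\theta_0$ in that direction, some $s$ recurs infinitely often, a contradiction.

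So there is an admissible $\mathbf s$ such that, for each $j$, $\nabla_\theta F_{\theta_0}=\nabla_\theta F^{s^j}_{\theta_0}$ on a subset of $O_j$ of positive volume. If $\mathbf h$ lies in the kernel of the Fisher information, then $\mathbf h^\top\nabla_\theta F_{\theta_0}=0$ almost everywhere on $\mathcal X$. The affine functions $\mathbf h^\top\nabla_\theta F^{s^j}_{\theta_0}$ then vanish identically, so $G_{\mathbf s}'(\theta_0)\mathbf h=\mathbf 0$. Now (7) gives (iii). ∎

## Appendix F. Proof of Lemma 9

We keep the notation of Appendix C, and put $\Lambda_T=\mathbb E\sup_\theta\ell_T(\theta)$ and $R_T=\mathbb ER(\hat\theta_T)$. By Lemma 2, $\Lambda_T\le\mathbb EY_T=O(\log T)$.

**Step 1. The gain in likelihood.** By dominated convergence, the submodel is differentiable in quadratic mean. Local asymptotic normality (van der Vaart, 1998, Theorem 7.2) gives
$$
\ell_T\big(\theta(\mathbf h/\sqrt T)\big)\Rightarrow\mathbf h^\top\boldsymbol\zeta-\tfrac12\mathbf h^\top\mathbf I\mathbf h,\qquad\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I),
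$$
jointly over any finite set of $\mathbf h$. Apply Fatou's lemma to the maximum over a finite set containing $\mathbf 0$, and let the set increase to a dense one. This yields $\liminf\Lambda_T\ge\frac12\operatorname{rank}\mathbf I$. It remains to prove that $\limsup TR_T\ge\liminf\Lambda_T$.

**Step 2. Comparing two sample sizes.** Fix an integer $k\ge2$ and put $a=\sqrt{1+1/k}$. For $T$ divisible by $k$, let $T'=a^2T$. We claim that
$$
\Lambda_{T'}\ge a\Lambda_T-(a^2-a)\,TR_T-o(1).\tag{9}
$$
Write $\ell_T(\theta)=\sum_{t\le T}\xi_t(\theta)-TR(\theta)$, where the processes $\xi_t$ are centered and i.i.d. With independent copies $\xi_t'$, define
$$
W(\theta)=a\sum_{t\le T}\xi_t(\theta)-T'R(\theta),\qquad W'(\theta)=\sum_{t\le T'}\xi_t'(\theta)-T'R(\theta).
$$
Take $\Theta_T$ from (4). Since $\ell_T(\hat\theta_T)\ge0$, we have $TR(\hat\theta_T)\le2Y_T$. For large $C_1$, Lemma 2 then gives $\mathbb P(\hat\theta_T\notin\Theta_T)\le CT^{-2}$. Also $|W|\le CT$ and $W=a\ell_T-(a^2-a)TR$. Hence
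$$
\mathbb E\sup_{\Theta_T}W\ge a\Lambda_T-(a^2-a)TR_T-o(1),\qquad\mathbb E\sup_{\Theta_T}W'\le\Lambda_{T'}.
$$
We show that the two left sides differ by $o(1)$, using Lindeberg's method with a smoothed maximum, as in Chatterjee (2005).

On $\Theta_T$, the log-likelihood ratio of one observation is bounded, so its second moment is at most $CR(\theta)\le C\log T/T$. It is also uniformly Lipschitz in the covariates, and the data density is bounded below. If its absolute value reaches $\varepsilon$ anywhere, its second moment is thus at least $\varepsilon^{d+2}/C$. Therefore, on $\Theta_T$,
$$
\mathbb E\xi_t(\theta)^2\le C\log T/T,\qquad|\xi_t(\theta)|\le\varepsilon_T:=C(\log T/T)^{1/(d+2)}.
$$
Replace $\Theta_T$ by a $T^{-2}$-net inside it, of size at most $T^C$. Replace the maximum over the net by $\Xi(\mathbf w)=\beta^{-1}\log\sum_\theta e^{\beta w_\theta}$, with $\beta=\log^2T$. Both replacements cost $o(1)$.

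The random parts of $W$ and $W'$ are sums of $T/k$ independent blocks, distributed as $a(\xi_1+\dots+\xi_k)$ and $\xi_1'+\dots+\xi_{k+1}'$ respectively. These are centered and have the same covariance, because $a^2k=k+1$. Swap the blocks one at a time. Let $\chi$ be a block of either type, and let $\mathbf w$ be the sum of all other terms. The Taylor terms of $\Xi(\mathbf w+\chi)$ up to order two have the same expectation for both types.

The third derivative of $t\mapsto\Xi(\mathbf w+t\chi)$ is $\beta^2$ times the third central moment of $\chi$ under the weights $\boldsymbol\Phi(\beta(\mathbf w+t\chi))$. For $t\in[0,1]$, its absolute value is at most
$$
8\beta^2e^{2\beta\|\chi\|_\infty}\sum_\theta\Phi(\beta\mathbf w)_\theta\,|\chi_\theta|^3.
$$
Here $\mathbf w$ is independent of $\chi$, and $\beta\varepsilon_T\to0$. The expectation is therefore at most $C\beta^2\varepsilon_T\log T/T$. The total over all swaps is at most $C\beta^2\varepsilon_T\log T=o(1)$. This proves (9).

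**Step 3. Conclusion.** Suppose that $\limsup TR_T<\rho<\liminf\Lambda_T$. Choose $k$ so large that $a\rho<\liminf\Lambda_T$. For all large multiples $T$ of $k$, (9) gives
$$
\Lambda_{T'}-a\rho\ge a(\Lambda_T-a\rho).
$$
For large $j$, apply this at $T=k^{j-i}(k+1)^i$ for $i=0,\dots,j-1$. We obtain $\Lambda_{(k+1)^j}\ge a^j/C$, which contradicts $\Lambda_T=O(\log T)$. ∎
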